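# FROBENIUS MATCHING FORCES HORIZON SPECIALIZATION: SHARP WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimizer trained for one planning horizon can do badly at another. Is this a defect of training, or is it unavoidable? We study the question in the model of Anonymous (2026), where every update has the Frobenius norm of the gradient and the last iterate is scored. The *price* of a task is the factor by which the learning rate must grow before one trajectory can match the best horizon-specific optimizer at all horizons. On decoupled quadratics with $d$ modes and equal residuals, the worst-case price is exactly $\sqrt d$, both in continuous time and at every learning rate below the inverse top curvature. The lower bound holds for optimizers that know the task, and it needs only SGD and Muon as rivals. Muon attains the bound, and on the hard tasks every asymptotically optimal trajectory converges to Muon's. The lower bound persists on an open set of deep linear factorization tasks. In continuous time, with arbitrary residuals and condition number $\kappa$, the worst-case price is $(\pi/2+o(1))\sqrt\kappa/\ln\kappa$ for quadratics and $\Theta(\kappa/\ln\kappa)$ for smooth strongly convex losses. These last two upper bounds use knowledge of the task.

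## 1 INTRODUCTION

Muon moves a weight matrix along the polar factor $UV^\top$ of its gradient $G=U\Sigma V^\top$ (Jordan et al., 2024). Anonymous (2026) explain this choice through a meta-objective. They rescale each candidate update to the Frobenius norm of $G$ and select the candidate with the lowest loss after $H$ steps:

$$\text{one horizon}\longrightarrow\text{one optimizer}.\tag{1}$$

For decoupled quadratics with equal residuals, their Theorem 1 shows that the selected update moves from the gradient to the Muon direction as the horizon grows. Their experiments also show that the winner is a specialist: optimizers trained for ten or twenty steps lose to SGD over five or fewer.

The natural improvement would collect the gains of every horizon in a single run, perhaps by starting as SGD and flattening later:

$$\text{all horizons}\longrightarrow\text{one optimizer}.\tag{2}$$

We determine how closely this can be achieved. We measure the shortfall by the extra learning rate that the single run needs, and call this factor its price. In continuous time the price is also the factor of extra training time.

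- **Decoupled modes (Section 4.1).** With $d$ equal residuals, the worst-case price is exactly $\sqrt d$, and Muon attains it. No schedule, memory, or learned direction improves on this guarantee. In continuous time, every fixed positive spectral power has unbounded worst-case price.
- **Deep linear factorization (Section 4.2).** At every depth and width of at least two, and at every learning rate, each factor below $\sqrt d$ fails on an open set of tasks.
- **All quadratics (Section 4.3).** In continuous time, the dimension-free worst-case price is $(\pi/2+o(1))\sqrt\kappa/\ln\kappa$.
- **Smooth strongly convex losses (Section 4.4).** The corresponding price is $\Theta(\kappa/\ln\kappa)$, within a logarithm of what gradient flow guarantees.

Section 5 explains the obstruction. Under Frobenius matching, the current loss limits the length of the next step. An optimizer that lowers the loss early gives up the distance it needs to travel later.

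## 2 RELATED WORK

**Spectrum-aware matrix optimization.** Muon is steepest descent in the spectral norm (Bernstein & Newhouse, 2024). Ma et al. (2026) prove rates independent of the condition number on matrix factorization, and Tao et al. (2026) separate its complexity from that of SGD. Gonon et al. (2026) and Jawanpuria et al. (2026) analyze spectral updates on quadratics, and Zeng (2026) studies one-step optimality. The closest result is Theorem 1 of Anonymous (2026). It optimizes gains that are constant in time, for one horizon, with the norm matched only at the initial point. We use their observation that Muon follows the residual when residuals are equal. Our bounds cover all trajectories and all horizons, with the norm constrained at every step.

**Anytime optimization.** Kornowski & Shamir (2024) asked what gradient descent loses when the stopping time is unknown. Tsai et al. (2026) and Ye & Liu (2026) prove lower bounds for step-size schedules, and Vernimmen & Glineur (2026) for nonadaptive linear-span methods. Ge et al. (2019) find a condition-number penalty for the anytime last iterate of stochastic least squares. These results restrict the algorithm or its information, whereas ours apply to an optimizer that knows a deterministic task completely. Our price adapts the acceleration ratio of contract algorithms (Russell & Zilberstein, 1991).

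**Grafting and optimal control.** Frobenius matching grafts the step length of SGD onto another direction (Agarwal et al., 2020). Mudrik et al. (2026) use a clairvoyant per-instance benchmark with unconstrained steps in the gradient span. There, conjugate gradient is optimal on quadratics at every horizon at once. Our length estimate is of the Łojasiewicz type used for gradient curves (see Gupta et al., 2021). One of our constructions uses a Hamiltonian rotation, and energy-conserving motion has appeared in optimization before (De Luca & Silverstein, 2022).

## 3 SETTING AND META-OBJECTIVE

### 3.1 Frobenius-matched trajectories

A task is a loss $f$ with minimum $0$ on a finite-dimensional Euclidean space, together with a start $z_0$ with $f_0=f(z_0)>0$. For matrix parameters, $\|\cdot\|$ is the Frobenius norm over all layers. A *$C$-sequence* at learning rate $\eta$, or a locally Lipschitz *$C$-path*, starts at $z_0$ and satisfies

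$$\|z_{n+1}-z_n\|\le C\eta\|\nabla f(z_n)\|,\qquad\text{respectively}\qquad\|\dot z\|\le C\|\nabla f(z)\|\ \text{ a.e.}\tag{3}$$

Paths model small learning rates at effective time $T=\eta H$. All three update families of Anonymous (2026) generate 1-sequences. One trajectory *dominates* another if its loss is no larger at every horizon.

### 3.2 The all-horizon objective

Let $V(T)$ be the least loss of a 1-path at time $T$. The price of the task is

$$P=\inf\{C:\ \text{some $C$-path has } f(z(T))\le V(T)\text{ for all }T\ge0\}.\tag{4}$$

Equivalently, we ask for a 1-path with $f(z(CT))\le V(T)$ for all $T$. Requiring equality in (3) changes neither $V$ nor $P$, because a path can be run at full speed and then continued by gradient flow. We define $V_H$ and the discrete price $P_\eta$ in the same way from sequences.

### 3.3 Decoupled modes

In the decoupled model, $z\in\mathbb R^d$ lists the residuals along $d$ fixed singular dyads. The loss and the spectral-power update are

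$$f(z)=\tfrac12\sum_i\lambda_iz_i^2,\qquad D_p(z)_i\propto\operatorname{sign}(z_i)\,|\lambda_iz_i|^p,\qquad\|D_p(z)\|=\|\nabla f(z)\|,\tag{5}$$

with $\lambda_i>0$ and $\operatorname{sign}(0)=0$. Motion outside these dyads affects neither the loss nor the gradient. As in Anonymous (2026), *SGD* means $D_1$ and *Muon* means $D_0$, without noise or momentum.

Write $\Lambda=\max_i\lambda_i$ and $\bar\lambda=(\frac1d\sum_i\lambda_i^2)^{1/2}\ge\Lambda/\sqrt d$. A task is *balanced* if all initial $|z_i|$ are equal. It is *head-dominant* if a mode of curvature $\Lambda$ has the largest initial $|z_i|$. Head dominance includes every profile $|z_i|\propto\lambda_i^\beta$ with $\beta\ge0$.

## 4 THE PRICE OF SERVING EVERY HORIZON

### 4.1 Decoupled modes: Muon is minimax optimal

For $0<\mu<1$, let $\tau_\mu$ be the balanced task with curvatures $(1,\mu,\dots,\mu)$ and $z_0=\mathbf 1$. Put

$$\varepsilon_\mu=d\sqrt\mu\,\big(2+\tfrac12\ln(1/\mu)\big),$$

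which tends to zero with $\mu$.

**Theorem 1** (Exact price). *Fix $d\ge2$.*

*(a) On every head-dominant task, the Muon flow $\dot z=-D_0(z)$ satisfies $f(z(\sqrt d\,T))\le V(T)$ for all $T$. On every balanced task with $\eta\Lambda<1$, Muon at learning rate $\eta\Lambda/\bar\lambda\le\sqrt d\,\eta$ satisfies $f(z_H)\le V_H$ for all $H$.*

*(b) On $\tau_\mu$, any $C$-path that dominates both the SGD flow and the Muon flow has*

$$C\ge\frac{\sqrt d}{1+\varepsilon_\mu}.\tag{6}$$

*For $0<\eta<1$, the same holds for any $C$-sequence that dominates SGD and Muon at rate $\eta$.*

*(c) If $\mu\to0$ and $C\to\sqrt d$, any trajectories as in (b) converge pointwise to $e^{-t}\mathbf 1$, respectively $(1-\eta)^n\mathbf 1$. This is the limit of Muon run at $\sqrt d$ times the rate.*

*(d) For fixed $p>0$ and $C$, the flow $\dot z=-CD_p(z)$ fails to dominate at least one of the two rivals on $\tau_\mu$ once $\mu$ is small enough.*

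The supremum of $P$ over balanced tasks, or over head-dominant tasks, is therefore exactly $\sqrt d$. The same holds for $P_\eta$ over balanced tasks at any fixed $\eta\Lambda\in(0,1)$.

Part (c) gives a meta-objective that selects Muon among all optimizers. On the hard tasks, attaining the minimax price forces every update to become flat, including the first. Appendix B contains the proof.

### 4.2 Deep linear factorization

Now let $f(W)=\frac12\|W^{(L)}\cdots W^{(1)}-A\|_F^2$ with $d\times d$ layers, and match Muon's norm separately in each layer.

**Theorem 2** (Deep linear lower bound). *For all $L,d\ge2$, $\eta>0$, and $C<\sqrt d$, there is a nonempty open set of tasks $(A,W_0)$ on which no $C$-sequence dominates both SGD and Muon at rate $\eta$.*

The tasks lie near a minimizer at which $\eta$ is one eighth of the stability edge of SGD (Appendix C). The obstruction thus occurs well inside the stable range of learning rates.

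### 4.3 All quadratics

Let $P_{\rm quad}(\kappa)$ be the supremum of $P$ over all positive definite quadratics of condition number at most $\kappa$, all starts, and all dimensions of at least two.

**Theorem 3** (Dimension-free price). *As $\kappa\to\infty$,*

$$P_{\rm quad}(\kappa)=\Big(\frac\pi2+o(1)\Big)\frac{\sqrt\kappa}{\ln\kappa}.\tag{7}$$

*The lower bound holds in dimension two. The upper bound is achieved by a task-dependent path with nonincreasing loss.*

The proof (Appendix D) also shows how badly a specialist can behave early. There are a task and a horizon $T$ such that every 1-path reaching $V(T)$ by time $CT$ first attains loss $\Omega(\kappa/(C\ln\kappa)^2)\,f_0$.

The two theorems together identify the condition number at which the $\sqrt d$ price appears.

**Corollary 1.** *For $2\le d\le\kappa$, the supremum of $P$ over balanced tasks with $d$ modes and condition number at most $\kappa$ is $\Theta(\min\{\sqrt d,\sqrt\kappa/\ln\kappa\})$.*

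### 4.4 Beyond quadratics

Define $P_{\rm conv}(\kappa)$ in the same way over 1-strongly convex losses with $\kappa$-Lipschitz gradient.

**Theorem 4** (Smooth strongly convex losses). *For $\kappa\ge2$,*

$$\frac{\kappa}{3\ln\kappa+O(1)}\le P_{\rm conv}(\kappa)\le\frac{48\,\kappa}{\ln\kappa}.\tag{8}$$

Gradient flow has loss at most $e^{-2t}f_0$, so by Lemma 1 below it already achieves the factor $\kappa$. Full knowledge of the task improves this worst-case guarantee by only a logarithm. Appendix E contains the proof.

## 5 HOW EARLY DESCENT SPENDS THE UPDATE BUDGET

**A speed limit.** The upper bounds start from a limit on what any specialist can do.

**Lemma 1.** *Let $f$ be convex with $\Lambda$-Lipschitz gradient. Along a 1-path, each of $\sqrt f$ and $\|\nabla f\|$ changes by a factor of at most $e^{\Lambda t}$ in time $t$. The value $V(T)$ is attained, decreases strictly in $T$, and is at least $e^{-2\Lambda T}f_0$. If $\eta\Lambda<1$, then $V_H\ge(1-\eta\Lambda)^{2H}f_0$.*

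**A length budget.** Such losses satisfy $\|\nabla f\|^2\le2\Lambda f$. A $C$-path whose loss stays below $E(t)$ therefore obeys

$$\text{length on }[s,t]\ \le\ C\int_s^t\sqrt{2\Lambda E(u)}\,du.\tag{9}$$

On $\tau_\mu$, nearly all the initial loss lies in the first mode. Keeping up with SGD removes that loss at once and leaves a length budget of about $C$. Keeping up with Muon requires reaching a minimizer at distance $\sqrt d$. The two demands are compatible only when $C$ is about $\sqrt d$ or more, and at that threshold only the straight path is short enough.

**Matching only once hides the budget.** With unit residuals, Equation 15 of Anonymous (2026) minimizes $\mathcal L_T(\delta)=\frac12\sum_i\lambda_ie^{-2T\delta_i}$ over initial update spectra with $\|\delta\|=\|\lambda\|$. Slow modes then keep their speed after the gradient has collapsed, and the price is much smaller.

**Proposition 1.** *Order $\lambda_1\ge\dots\ge\lambda_d$ and let $h_d=\sum_{i\le d}1/i$. The fixed spectrum $\delta_i=\|\lambda\|/\sqrt{ih_d}$ satisfies $\mathcal L_{\sqrt{h_d}\,T}(\delta)\le\min\mathcal L_T$ for all $T$.*

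Enforcing the norm at every step thus raises the worst-case price from at most $\sqrt{1+\ln d}$ to $\sqrt d$.

**Storing loss in the sharpest mode.** Consider curvatures $\kappa$ and $1$. A specialist can inflate the sharp mode, use the large gradient to remove the slow mode, and deflate again, in time about $\ln\kappa/\kappa$. A path that serves all horizons can never exceed $f_0$. Its best substitute is to rotate along a level ellipse, moving the existing loss into the sharp mode. A quarter turn takes time $\pi/(2\sqrt\kappa)$, and the ratio of these two times gives (7).

## 6 DISCUSSION

**An all-horizon account of Muon.** In the balanced model, flattening has a role beyond long horizons. It gives the best possible worst-case guarantee when the horizon is unknown. Some specialization of learned optimizers is also unavoidable, however expressive they are.

**Last iterate versus best iterate.** Our lower bounds score the current iterate, as the terminal-loss objective does. If earlier checkpoints count, the usual doubling argument applies. A task-aware path can run and retrace the optimal paths for horizons $2^k$, $k\in\mathbb Z$. It visits $V(2^k)$ by time $3\cdot2^k$, so a factor of 6 suffices.

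**Scope and limitations.** All results are worst-case and concern Frobenius matching against rivals at a common learning rate. The open sets of Theorem 2 have positive probability under Gaussian tasks, but we prove no average-case bound. Muon's guarantee can fail without head dominance: with curvatures $(1,\mu)$ and start $(1,2)$, it exhausts the sharp mode first and then converges at rate $\mu$. The upper bounds of Theorems 3 and 4 are existence results in continuous time, not practical algorithms.

## 7 CONCLUSION

Under Frobenius matching, the gains available at different horizons cannot always be collected in one run. We determined the worst-case cost exactly for balanced decoupled modes, to leading order for quadratics, and up to constants for smooth strongly convex losses. In the balanced model, Muon already pays the smallest possible worst-case price.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

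## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–E prove every numbered statement.

## REFERENCES

N. Agarwal, R. Anil, E. Hazan, T. Koren, and C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.

Anonymous. Long-horizon meta-objectives induce spectral flattening. Under review at ICLR 2027, 2026.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

G. B. De Luca and E. Silverstein. Born-Infeld (BI) for AI: Energy-conserving descent (ECD) for optimization. In *ICML*, 2022.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In *NeurIPS*, 2019.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 2021.

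P. Jawanpuria, B. Garai, and B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

G. Kornowski and O. Shamir. Open problem: Anytime convergence rate of gradient descent. In *COLT*, 2024.

J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

L. Mudrik, I. Kaminer, and P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.

S. J. Russell and S. Zilberstein. Composing real-time systems. In *IJCAI*, 1991.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

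P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

Y. Ye and K. Liu. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855, 2026.

S. Zeng. Gradient orthogonalization: Optimality thresholds and one-step gain gaps. arXiv:2611.35745, 2026.

## A PROOF OF THE SPEED LIMIT

A gradient step of size $1/\Lambda$ lowers $f$ by at least $\|\nabla f\|^2/(2\Lambda)$, so $\|\nabla f\|^2\le2\Lambda f$. Along a 1-path, almost everywhere,

$$|\dot f|\le\|\nabla f\|^2\le2\Lambda f,\qquad\Big\|\frac{d}{dt}\nabla f\Big\|\le\Lambda\|\nabla f\|.$$

Grönwall's inequality, applied forward and backward, gives the growth bounds and the lower bound on $V$.

The 1-paths on $[0,T]$ are therefore uniformly Lipschitz. The constraint $\|z(t)-z(s)\|\le\int_s^t\|\nabla f\|$ survives uniform limits, so $V(T)$ is attained by Arzelà–Ascoli. Since $V(T)>0$, appending gradient flow lowers the loss strictly.

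Finally, $\sqrt{2f}$ is $\sqrt\Lambda$-Lipschitz, and a step of a 1-sequence has length at most $\eta\sqrt{2\Lambda f}$. Each step thus multiplies $\sqrt{2f}$ by at least $1-\eta\Lambda$. □

## B PROOFS FOR THE DECOUPLED MODEL

### B.1 Proof of Theorem 1

**Upper bound.** Let $m=\max_i|z_i(0)|$. The Muon flow moves all nonzero coordinates toward zero at a common speed, so $|z_i(t)|=(|z_i(0)|-s(t))_+$. Head dominance gives

$$\dot s\ge\|\nabla f\|/\sqrt d\ge\Lambda(m-s)/\sqrt d.$$

Hence $1-s/m\le e^{-\Lambda t/\sqrt d}$. Since $|z_i(t)|\le|z_i(0)|(1-s/m)$, Lemma 1 yields

$$f(z(\sqrt d\,T))\le e^{-2\Lambda T}f_0\le V(T).$$

At a balanced point, $D_0(z)=\bar\lambda z$. Muon at rate $\eta\Lambda/\bar\lambda$ therefore gives $z_H=(1-\eta\Lambda)^Hz_0$, and Lemma 1 applies again. This proves (a).

**Lower bound.** On $\tau_\mu$, the SGD flow has $\sqrt{2f}\le e^{-t}+\sqrt{d\mu}$. The Muon flow is $e^{-\bar\lambda t}\mathbf 1$ and has $\sqrt{2f}\le\sqrt d\,e^{-t/\sqrt d}$. A path dominating both converges to $0$ and satisfies

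$$\|\nabla f\|\le\sqrt{2f}\le e^{-t}+\phi(t),\qquad\phi(t)=\sqrt d\,\min\{\sqrt\mu,\ e^{-t/\sqrt d}\}.$$

Direct integration gives $\int_0^\infty\phi=d\sqrt\mu\,(1+\frac12\ln(1/\mu))\le\varepsilon_\mu$. The total length is thus at most $C(1+\varepsilon_\mu)$. It is also at least $\|\mathbf 1\|=\sqrt d$.

For sequences, the same comparison gives $\|\nabla f(z_n)\|\le(1-\eta)^n+\phi(\eta n)$. We have $\eta\sum_{n\ge0}(1-\eta)^n=1$. Since $\phi$ is nonincreasing,

$$\eta\sum_{n\ge0}\phi(\eta n)\le\eta\phi(0)+\int_0^\infty\phi\le\varepsilon_\mu.$$

The length is again at most $C(1+\varepsilon_\mu)$. This proves (b).

**Rigidity.** Let $r=e^{-t}$ for paths and $r=(1-\eta)^n$ for sequences. Bounding the length before and after the current point $z$ separately gives

$$\|z-\mathbf 1\|\le C(1-r+\varepsilon_\mu),\qquad\|z\|\le C(r+\varepsilon_\mu).\tag{10}$$

As $\mu\to0$ and $C\to\sqrt d$, every limit point lies in two balls whose only common point is $r\mathbf 1$. Since $\sqrt d\,\bar\lambda\to1$, Muon at $\sqrt d$ times the rate has the same limit. This proves (c).

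**Positive powers.** Fix $t>0$ with $Ce^{-t}<1$. Along $\dot z=-CD_p(z)$, all coordinates stay in $[0,1]$, and $\dot z_1\ge-C(z_1+\sqrt d\,\mu)$. For small $\mu$, it follows that $z_1\ge e^{-Ct}/2$ throughout $[0,t]$. Every other coordinate then has speed at most $C\sqrt d\,(\mu/z_1)^p$, which tends to zero. Hence $\liminf_{\mu\to0}\|z(t)\|\ge1$, and the second bound in (10) fails for small $\mu$. This proves (d). □

### B.2 Proof of Proposition 1

A minimizer $\delta^\star$ of $\mathcal L_T$ can be taken nonnegative and, by rearrangement, nonincreasing. Then $i(\delta_i^\star)^2\le\|\lambda\|^2$, so $\delta_i^\star\le\sqrt{h_d}\,\delta_i$. The claim follows term by term. □

### B.3 Proof of Corollary 1

Theorems 1 and 3 give the upper bound. For the lower bound, take $\tau_\mu$ with $\mu=1/\kappa$.

A 1-path can raise $z_1$ to $\sqrt d$ in time $\frac12\ln d$. It can then remove all other coordinates in time $1$ and continue by gradient flow. Hence $\sqrt{2V(t)}\le d\,e^{1-t}$ for $t\ge1+\frac12\ln d$. Together with the SGD bound, this gives, for every $t\ge0$,

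$$\sqrt{2V(t)}\le e^{-t}+\min\{\sqrt{d/\kappa},\ d\,e^{1-t}\}.$$

Since $d\le\kappa$, the integral of the right side is at most $1+\sqrt{d/\kappa}\,(2+\ln\kappa)$. By (9), $P$ times this quantity is at least $\sqrt d$. □

## C PROOF FOR DEEP LINEAR FACTORIZATION

**The linearized task.** Choose $\mu$ with $C(1+\varepsilon_\mu)<\sqrt d$ and set $\Lambda=1/(4\eta)$. Let $S=\operatorname{diag}(s_i)$ be positive, with $Ls_1^{2L-2}=\Lambda$ and $Ls_i^{2L-2}=\mu\Lambda$ for $i\ge2$. Put $W^\star=(S,\dots,S)$ and $A^\star=S^L$. The derivative of the product map at $W^\star$ is

$$JZ=\sum_{\ell=1}^LS^{L-\ell}Z^{(\ell)}S^{\ell-1}.$$

Let $Q(Z)=\frac12\|JZ\|^2$. The operator $JJ^*$ multiplies entry $(i,j)$ by $\sum_\ell s_i^{2(L-\ell)}s_j^{2(\ell-1)}\le\Lambda$. Thus $\|\nabla Q\|^2\le2\Lambda Q$.

With $E_{ii}$ the diagonal matrix units, the tuples $b_i=(E_{ii},\dots,E_{ii})/\sqrt L$ are orthonormal eigenvectors of $J^*J$. Their eigenvalues are $\Lambda,\mu\Lambda,\dots,\mu\Lambda$. Start at $Z_0=\sum_ib_i$. On the span of the $b_i$, all layer gradients are equal and diagonal. In these coordinates, SGD and layerwise Muon are exactly the two iterations on $\tau_\mu$ at rate $1/4$.

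The length estimate of Appendix B.1 uses only these two loss curves and the gradient inequality. A $C$-sequence for $Q$ that dominates both would therefore have length less than $\sqrt d$, and it would converge to a point of $\ker J$. This is impossible, because $Z_0\perp\ker J$ and $\|Z_0\|=\sqrt d$.

**Transfer to an open set.** Let $\mathcal U_\delta$ consist of the tasks with

$$\|A-A^\star\|<\delta^2,\qquad\|W_0-W^\star-\delta Z_0\|<\delta^2.$$

Suppose that, along a sequence $\delta\to0$, each $\mathcal U_\delta$ contains a task with a dominating $C$-sequence. Substitute $W=W^\star+\delta Z$ and divide the loss by $\delta^2$. This preserves (3), SGD, and Muon. The rescaled losses and their gradients converge to $Q$ and $\nabla Q$ uniformly on bounded sets, and the rescaled starts converge to $Z_0$.

By induction using (3), each rescaled iterate is bounded as $\delta\to0$. A diagonal subsequence converges to a $C$-sequence for $Q$. The SGD iterates converge to those for $Q$. So do the Muon iterates, because the polar factor is continuous at invertible matrices and every limiting layer gradient is positive diagonal.

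The limiting sequence dominates both rivals, which contradicts the first part. Hence some $\mathcal U_\delta$ contains no task with a dominating $C$-sequence. This proves Theorem 2. □

## D PROOFS FOR GENERAL QUADRATICS

Scaling the loss only rescales time and does not change $P$. We may thus take $f(z)=\frac12z^\top Kz$ with top eigenvalue exactly $\kappa$ and $K\succeq I$. Write $z=(x,y)$, where $x$ is the coordinate along a top eigenvector. Then $f=\frac\kappa2x^2+g(y)$ and $2f\le\|\nabla f\|^2\le2\kappa f$.

### D.1 Lower bound in Theorem 3

Fix $0<\epsilon<1$. Take $f=\frac12(\kappa x^2+y^2)$ and $z_0=(\epsilon/\sqrt\kappa,\,1)$.

**The specialist.** Raise $x$ to $1$ at speed $\kappa x$, move $y$ to $0$ at speed $\kappa$, and return $x$ to its initial value at speed $\kappa x$. This 1-path shows that

$$V(T^\star)\le\epsilon^2/2,\qquad T^\star=\frac{\ln\kappa+1+2\ln(1/\epsilon)}{\kappa}.$$

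**Paths under a loss ceiling.** Suppose a 1-path reaches loss $\epsilon^2/2$ by time $t$, with $2f\le\rho^2$ until then. Put $c=\sqrt{1-1/\kappa}/\rho$. Then

$$\dot y^2\le\kappa^2x^2+y^2\le\kappa\rho^2-(\kappa-1)y^2=\kappa\rho^2(1-c^2y^2).$$

So $\arcsin(cy)$ changes at rate at most $\sqrt\kappa$. Since $y$ falls from $1$ to at most $\epsilon$,

$$\sqrt\kappa\,t\ge\arcsin c-\arcsin(c\epsilon).\tag{11}$$

A 1-path with $f(z(CT))\le V(T)$ for all $T$ never exceeds $f_0$. We may therefore take $\rho^2=1+\epsilon^2$ and $t=CT^\star$. This gives

$$\liminf_{\kappa\to\infty}P_{\rm quad}(\kappa)\frac{\ln\kappa}{\sqrt\kappa}\ge\frac\pi2-2\arctan\epsilon.$$

Now let $\epsilon\to0$.

For an arbitrary peak loss $\rho^2/2$, the bound $|\dot y|\le\sqrt\kappa\,\rho$ gives $\rho\ge(1-\epsilon)/(\sqrt\kappa\,CT^\star)$. With $\epsilon=1/2$, this is the overshoot claim of Section 4.3. □

### D.2 Moving at constant loss

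**Lemma 2** (Rotation). *Let $a=(x_a,y_a)$, and let $y_b$ satisfy $g(y_b)<f(a)$. A 1-path of constant loss leads from $a$ to a point with $y=y_b$ in time at most*

$$\frac{\sqrt2\,\|y_b-y_a\|}{\sqrt{\kappa\,(f(a)-g(y_b))}}.$$

*If $y_b=0$, the time is also at most $\pi/(2\sqrt\kappa)$.*

*Proof.* Assume $R=\|y_b-y_a\|>0$ and, by reflection, $x_a\ge0$. Parametrize the line by $y(s)=y_a+s(y_b-y_a)/R$, and put $h(s)=f(a)-g(y(s))$. Starting at $s=0$, follow

$$\dot s=\kappa x,\qquad\dot x=h'(s).$$

This velocity is the gradient of $f$ within the $(x,s)$-plane, rotated by a right angle. It defines a 1-path of constant loss, on which $\kappa x^2/2=h(s)$.

The function $h$ is concave with $h(0)\ge0$ and $h(R)>0$. Thus $h(s)\ge h(R)s/R$ on $[0,R]$. If $x_a=0$, then $h(0)=0$ and $\dot x(0)=h'(0)>0$. In all cases $x$ is positive after time zero until $s=R$. The travel time is $\int_0^R(2\kappa h(s))^{-1/2}ds$, and the linear lower bound on $h$ gives the first claim.

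If $y_b=0$, then $g(y(s))=\frac\nu2(R-s)^2$ for some $\nu\ge1$. Hence $h(s)\ge\frac\nu2(R^2-(R-s)^2)$, and the integral is at most $\pi/(2\sqrt{\kappa\nu})$. □

### D.3 Upper bound in Theorem 3

Set

$$T_0=\frac{e^{-4}}\kappa,\qquad T_1=\frac{\ln\kappa-4\ln\ln\kappa}{\kappa},$$

with $\kappa$ large enough that $2\le\kappa T_1\le\ln\kappa$. We build one 1-path with nonincreasing loss and bound the time at which it reaches each level $V(T)$. All implied constants are absolute.

**Short horizons.** Run gradient flow for time $1/\kappa$, ending at a point $a$. By Lemma 1, gradient flow from any point $w$ satisfies

$$f(w)-f(z(t))\ge e^{-2}t\,\|Kw\|^2\qquad(t\le1/\kappa).\tag{12}$$

The same lemma gives $f_0-V(T)\le e^2T\|Kz_0\|^2$ for $T\le1/\kappa$. For $T\le T_0$, our path therefore reaches $V(T)$ by time $e^4T$.

**Intermediate horizons.** Let $q$ be the endpoint of an optimal path for $T_1$. Let $b$ minimize $f$ on the segment $[a,q]$, and put $\Delta=f(a)-f(b)$. Since $T_1\ge2/\kappa$, applying (12) at $a$ gives

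$$f(b)\le f(q)\le f(a)-e^{-2}\|Ka\|^2/\kappa.$$

Thus $\Delta>0$ and $\|Ka\|\le e\sqrt{\kappa\Delta}$. The parallelogram identity gives

$$\tfrac14f(q-a)=\tfrac12\big(f(a)+f(q)\big)-f\big(\tfrac{a+q}2\big)\le\Delta,$$

so $\|K(q-a)\|^2\le8\kappa\Delta$. Both $\|Ka\|$ and $\|Kq\|$ are therefore at most $6\sqrt{\kappa\Delta}$.

Retracing the gradient flow and then following the optimal path joins $a$ to $q$ by a 1-path of duration $T'=T_1+1/\kappa$. Apply Lemma 1 from each end to the nearer half of this path. Integrating the speed yields

$$\|b-a\|\le\|q-a\|\le\frac2\kappa\,e^{\kappa T'/2}\cdot6\sqrt{\kappa\Delta}.$$

Write $b=(x_b,y_b)$, so that $f(a)-g(y_b)\ge\Delta$. Lemma 2 takes our path from $a$ to $y=y_b$ in time at most

$$\frac{12\sqrt2\,e^{\kappa T'/2}}{\kappa}=O\Big(\frac1{\sqrt\kappa\,\ln^2\kappa}\Big).$$

Next hold $y$ fixed and move $x$ toward zero at full speed until $f\le V(T_1)$. This happens no later than $x=0$, because $g(y_b)\le f(q)=V(T_1)$. Until then, the speed is at least $\frac12(\kappa|x|+\sqrt{2V(T_1)})$. Initially $\kappa|x|\le\sqrt{2\kappa f_0}$, and Lemma 1 gives $f_0/V(T_1)\le\kappa^2$. This move takes time at most $\frac2\kappa\ln(1+\kappa^{3/2})$.

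Our path thus reaches $V(T_1)$ at a time $t_1=O(1/(\sqrt\kappa\ln^2\kappa))$. For $T\in[T_0,T_1]$, its slowdown is at most $t_1/T_0=O(\sqrt\kappa/\ln^2\kappa)$.

**Long horizons.** Use Lemma 2 to reach $y=0$ at a time $t_2\le t_1+\pi/(2\sqrt\kappa)$, and then run gradient flow forever. At time $t_2+T$, the loss is at most $e^{-2\kappa T}f_0\le V(T)$. For $T\ge T_1$, the slowdown is at most

$$1+\frac{t_2}{T_1}\le\Big(\frac\pi2+o(1)\Big)\frac{\sqrt\kappa}{\ln\kappa}.$$

For large $\kappa$, this bound also covers the other two ranges. □

## E PROOFS FOR SMOOTH STRONGLY CONVEX LOSSES

**Lower bound in Theorem 4.** Let $\Omega=\{z\in\mathbb R^2:\|z\|\le1,\ z_1\ge0\}$, and take

$$f(z)=\tfrac12\|z\|^2+\tfrac{\kappa-1}2\operatorname{dist}(z,\Omega)^2,\qquad z_0=(1,0).$$

This loss is 1-strongly convex with $\kappa$-Lipschitz gradient. With $\Pi$ the projection onto $\Omega$, we have $\nabla f=\Pi z+\kappa(z-\Pi z)$. Since $0\in\Omega$, the two terms have nonnegative inner product. Hence $\|\nabla f\|\ge\kappa\operatorname{dist}(z,\Omega)$.

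A specialist makes three moves:

1. It goes along the axis to $(2,0)$ at speed $1+\kappa(z_1-1)$, in time $\ln(1+\kappa)/\kappa$.
2. It follows the circle of radius two to $(-2,0)$, in time at most $2\pi/\kappa$.
3. It descends the negative axis, where $f=\kappa z_1^2/2$, to loss $1/8$, in time $\ln(4\sqrt\kappa)/\kappa$.

Thus $V(T^\star)\le1/8$ for some $T^\star=(\frac32\ln\kappa+O(1))/\kappa$.

A 1-path that serves all horizons has $f\le1/2$, so $\|z\|\le1$. Until $z_1$ first equals $1/2$, it lies in $\Omega$ and has speed at most $1$. Loss $1/8$ requires $z_1\le1/2$. Hence $CT^\star\ge1/2$, which is the lower bound.

**Upper bound at short horizons.** Place the minimizer at $0$. Strong convexity gives $\|z\|^2\le2f\le\|\nabla f\|^2$. Set $T_1=\ln\kappa/(8\kappa)$.

For $T\le T_1$, let $q$ be an optimal endpoint. Lemma 1 gives

$$\|q-z_0\|\le Te^{\kappa T}\sqrt{2\kappa f_0},\qquad f(q)\ge e^{-2\kappa T}f_0.$$

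Let gradient flow reach the level $f(q)$ at time $t^\star$. Before then $\dot f\le-2f(q)$, so $f(z(t))-f(q)\ge2f(q)(t^\star-t)$. Convexity gives $\frac d{dt}\frac12\|z-q\|^2\le f(q)-f(z)$. Integrating up to $t^\star$, we obtain

$$t^\star\le\frac{\|q-z_0\|}{\sqrt{2f(q)}}\le\sqrt\kappa\,e^{2\kappa T}\,T\le\kappa^{3/4}T.$$

Our path follows gradient flow until it reaches $V(T_1)$. This takes time at most $\kappa^{3/4}T_1\le1$.

**Upper bound at long horizons.** Let $\ell_j=V(jT_1)$, and suppose our path is at a point $a$ with loss $\ell_j$. Take an optimal path for horizon $(j+1)T_1$, and let $b$ be its last point with loss $\ell_j$. Since $V$ decreases strictly, it visits $b$ no earlier than time $jT_1$. Its remainder lasts at most $T_1\le1$ and has loss at most $\ell_j$.

We join $a$ to $b$ within their level set. The convex set $M=\{f\le\ell_j\}$ lies in the ball of radius $R=\sqrt{2\ell_j}$. Extend $a$ and $b$ along their outward normals to the sphere of radius $R$. Join the two resulting points by a great-circle arc, traversed at speed $R$ in time at most $\pi$.

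Projection onto $M$ is 1-Lipschitz and maps this arc to a curve from $a$ to $b$ in $\partial M$. There $\|\nabla f\|\ge R$, so the projected curve is a 1-path. Our path follows it and then the remainder of the optimal path, ending at loss $\ell_{j+1}$.

By induction, the loss stays at most $\ell_{j+1}$ from time $1+j(\pi+1)\le6j$ onward, for every $j\ge1$. For $T\in[jT_1,(j+1)T_1]$, we have $\ell_{j+1}\le V(T)$ and $6j\le6T/T_1$. Therefore

$$P\le\max\{\kappa^{3/4},\ 6/T_1\}=\frac{48\,\kappa}{\ln\kappa}.\qquad\square$$
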